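# FedConCore: Conversations Make Stable Federated Bandits Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated recommender systems pool the exploration of many clients, and conversational ones may also question users about "key terms". Most existing algorithms minimize total regret. That objective can sacrifice individual clients, and its worst-case rate is attainable without conversations. We call a policy $\alpha$-stable if no group of clients could leave, run any adaptive policy on its own data, and cut every member's loss by more than a factor $\alpha$. We prove that every federated bandit with $M$ clients has an $O(\log M)$-stable policy that uses no payments, and that this order is optimal in general. We then show that conversations decide whether stability can be reached efficiently. If clients may ask about their own arms, our algorithm FedConCore runs in polynomial time and is $O(\sqrt{\log K\log(MT)})$-stable for linear bandits with $K$ arms and horizon $T$, in every dimension. Without conversations, no polynomial-time algorithm is even $T^{1/144}$-stable unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.

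## 1 Introduction

A large recommendation service is often run by many clients, such as regional servers or partner companies, each with its own catalogue. Feedback gathered by one client carries information about the items of the others. Federated learning lets them share this information instead of exploring separately.

Learning is slowest when little is known about the users. Conversational recommenders shorten this period by asking questions as well as recommending items [Christakopoulou et al., 2016]. Conversational bandits model a question as a noisy measurement of the preference vector along a key term [Zhang et al., 2020].

Li, Liu and Lui [2024] combined the two ideas. Their algorithm FedConPE has a total regret bound of $\widetilde O(\sqrt{dMT})$ in dimension $d$, and they argue that conversations make heterogeneous clients computationally easier to coordinate. Three problems remain.

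- First, total regret does not establish this advantage. The same rate is attainable in polynomial time with no conversations [Fan et al., 2023].
- Second, total regret hides who pays for exploration. Minimizing it can force linear regret on a client that would have $O(\sqrt T)$ regret alone (Section 4).
- Third, clients can leave in groups. To our knowledge, it was open whether some policy keeps every group from wanting to leave, even approximately.

We address all three through the *core* of cooperative game theory. A policy is compared with every adaptive policy of every subset of the clients. Our contributions are as follows.

- We prove that a $3\ln(4M)$-stable policy always exists, for worst-case or Bayesian regret, arbitrary noise and arbitrary prices of questions. We also prove a matching $\Omega(\log M)$ lower bound.
- We design FedConCore, which is stable up to a logarithmic factor and runs in polynomial time. Each client's key terms need only cover its own arms.
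- We prove that without conversations, or with only $\sqrt T$ of them per client, stability is intractable even up to a polynomial factor. To our knowledge, this is the first computational separation between bandits with and without conversations.

Appendix G discusses related work.

## 2 Problem Formulation

### 2.1 Federated Conversational Bandits

Write $[M]=\{1,\dots,M\}$ and $\|x\|_W^2=x^\top Wx$. Client $i\in[M]$ has an arm set $\mathcal A_i$ with $2\le|\mathcal A_i|\le K$ and a finite, possibly empty, key-term set $\mathcal K_i$. These sets and the unknown preference vector $\theta$ lie in the unit ball of $\mathbb R^d$.

In each of $T$ rounds, every client pulls one arm and simultaneously asks about at most one key term. For each vector $v$ that it pulls or asks about, it observes $\langle v,\theta\rangle$ plus independent noise whose law does not change over time. Its regret under a policy $\pi$ is
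$$R_i(\pi,\theta)=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal A_i}\langle a,\theta\rangle-\langle a_{i,t},\theta\rangle\Big).$$

Let $Q_i(\pi,\theta)$ be its expected number of questions, and let $\kappa_i\ge0$ be their price. The client has a nonempty family $\mathcal P_i$ of priors, and its *loss* is
$$L_i(\pi)=\sup_{\nu\in\mathcal P_i}\mathbb E_{\theta\sim\nu}\big[R_i(\pi,\theta)+\kappa_iQ_i(\pi,\theta)\big].$$
A single prior gives the Bayesian criterion. The family of all point masses gives the worst-case criterion.

A policy of a nonempty *coalition* $S\subseteq[M]$ controls the clients in $S$ and sees only their feedback. It may be adaptive, randomized and computationally unbounded.

**Definition 1.** A coalition $S$ *$\alpha$-blocks* a policy $\pi$ of $[M]$ if it has a policy $\pi'$ with $\alpha L_i(\pi')<L_i(\pi)$ for all $i\in S$. The policy $\pi$ is *$\alpha$-stable* if no coalition $\alpha$-blocks it.

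In particular, under an $\alpha$-stable policy no client loses more than $\alpha$ times its optimal loss alone.

Our existence theorem needs no further assumptions. The computational results use the following ones.

**Assumption 1.** The noise is $\mathcal N(0,1)$, questions are free, and $L_i(\pi)=\sup_{\|\theta\|\le1}R_i(\pi,\theta)$.

**Assumption 2.** For some $C\in(0,1]$, every client $i$ and every $a\in\mathcal A_i$ satisfy $Ca\in\operatorname{conv}(\mathcal K_i\cup-\mathcal K_i)$.

Assumption 1 is the setting of Li et al. [2024] with Gaussian noise. Their richness condition says that the convex hull of a shared key-term set contains the ball of radius $C$, so it implies Assumption 2. Ours also holds with $C=1$ when $\mathcal K_i=\mathcal A_i$.

### 2.2 Communication and Computation Model

Clients are synchronized and exchange messages with a server. Communication is counted in scalars. An algorithm runs in *polynomial time* if its total running time is polynomial in $T$ and in the description length of the instance.

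## 3 Algorithms & Theoretical Analysis

### 3.1 Challenges

The usual way to prove that a core is nonempty is to let each client divide its effort among many coalitions. This fails for adaptive learning, because a policy that receives a small share of its rounds may learn nothing. Moreover, the fixed-point problem behind that argument is PPAD-complete in general [Kintali et al., 2013].

Bandits add a further difficulty. A client helps others by pulling arms that may be bad for itself. How much regret it can afford depends on its own worst case, and that worst case depends on the arms of all the other clients. Theorem 4 shows that this dependence can encode satisfiability.

### 3.2 Intuition of Utilizing Key Terms

A question uses a client's time but adds no regret. Help that has been promised therefore never needs to be withdrawn, and agreements between clients can be stacked.

FedConCore repeatedly searches for an agreement with the following property. A client that contributes a fraction $z$ of its questions has its guaranteed precision multiplied by $1+z$. Precision then grows exponentially in a client's total contribution. It cannot grow beyond a polynomial in $MT$, so every total contribution is logarithmic. When no further agreement exists, no coalition can do much better by leaving.

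### 3.3 FedConCore Algorithms

Let $\mathcal X_i=\{a-a':a,a'\in\mathcal A_i\}$ and $\rho_i=\max_{x\in\mathcal X_i}\|x\|$. A *plan* is a nonnegative vector $p=(p_{i,k})_{i\in[M],\,k\in\mathcal K_i}$. Its contributions and its information matrix are
$$z_i(p)=\sum_kp_{i,k},\qquad V(p)=T\sum_{i,k}p_{i,k}\,kk^\top .$$
The algorithm takes a conversation rate $\beta\in(0,1]$ and uses
$$B=\lceil2\log_2(4MT)\rceil,\qquad\varepsilon=\frac1{2MB+1},\qquad\lambda=2\ln K .$$

#### Client-side Algorithm

A client explores only through questions and always recommends greedily.

> **Algorithm 1: FedConCore for client $i$**
>
> 1. Upload $\mathcal A_i$ and $\mathcal K_i$. Download $(P_{i,k})_k$. Set $b_i=0$ and $\widehat\theta=0$.
> 2. In each round, pull an arm maximizing $\langle a,\widehat\theta\rangle$.
> 3. In the same round, ask about $k$ with probability $\beta P_{i,k}/B$, and ask nothing with the remaining probability. On answer $y$, add $yk$ to $b_i$.
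> 4. After rounds $1,2,4,\dots$, upload $b_i$ and download a new $\widehat\theta$.

#### Server-side Algorithm

The server builds the plan $P$ before the first round. The number $g_i$ records the precision promised to client $i$.

> **Algorithm 2: FedConCore for the server**
>
> 1. Set $P=0$ and $g_i=\rho_i^{-2}$ for all $i$.
> 2. Find a feasible plan $p$ whose value is within $1/4$ of the optimum of
> $$\max\sum_iz_i(p)\quad\text{s.t.}\quad z_i(p)\le1,\quad(z_i(p)+\varepsilon)I+V(p)\succeq z_i(p)\,g_i\,xx^\top\quad(i\in[M],\ x\in\mathcal X_i).\tag{1}$$
> 3. If $\sum_iz_i(p)\ge1/2$, add $p$ to $P$, multiply each $g_i$ by $1+z_i(p)$, and return to step 2.
> 4. Send $(P_{i,k})_k$ to each client $i$.
> 5. After rounds $t=1,2,4,\dots$, broadcast $\widehat\theta=W_t^{-1}\sum_ib_i$, where $W_t=\lambda I+\frac{\beta t}{BT}V(P)$.

### 3.4 Theoretical Analysis

Theorems 1–4 are proved in Appendices C–F.

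**Theorem 1 (Stability upper bound).** *Every instance has a $3\ln(4M)$-stable policy.*

**Theorem 2 (Stability lower bound).** *Let $M=2^q-1$ with $q\ge8$, and let $T\ge2q^2M$. There is an instance with two arms per client that has no $\alpha$-stable policy for any $\alpha<q/5$.*

*Remark 1.* The best universal factor is therefore $\Theta(\log M)$. The proof of Theorem 1 does not use linearity. Theorem 2 uses priced, noiseless questions and a finite parameter set. We do not know whether the factor must grow with $M$ under Assumption 1.

**Theorem 3 (Efficient stability with conversations).** *Under Assumptions 1 and 2, FedConCore runs in polynomial time and is $\alpha$-stable with*
$$\alpha=2+\frac{227}{C}\sqrt{\frac{\lambda B}{\beta}}=O\!\left(\sqrt{\frac{\log K\,\log(2MT)}{C^2\beta}}\right).$$
*Each client asks at most $\beta T$ questions in expectation. After planning, $O(Md\log 2T)$ scalars are communicated.*

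*If all clients share one key-term set, then for every coalition $S$ whose arms span a space of dimension $d_S$,*
$$\sum_{i\in S}L_i(\mathrm{FedConCore})\le2|S|+\frac{80}{C}\sqrt{\frac{\lambda B}{\beta}\,d_S|S|T}.\tag{2}$$

*Remark 2.* The stability factor does not depend on $d$, and it holds at every horizon with no additive term. For constant $C$ and $\beta$, taking $S=[M]$ in (2) recovers the $\widetilde O(\sqrt{dMT})$ rate of FedConPE, plus the regret of the first round. Unlike FedConPE, our planning step needs the arm sets at the server.

**Theorem 4 (Hardness without conversations).** *Consider instances that satisfy Assumption 1 and have $\mathcal K_i=\mathcal A_i$ and $M,K,d\le T$. Suppose that a randomized polynomial-time algorithm asks at most $\sqrt T$ questions per client, and that no coalition can $T^{1/144}$-block it by a question-free policy. Then $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

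*Remark 3.* In particular, the conclusion holds for federated linear bandits with no key terms. Stable policies exist there by Theorem 1, but they cannot be computed efficiently unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. On the same arm sets, Theorem 3 gives $O(\log T)$-stability once each client may ask about one of its own arms per round. These questions offer no measurement that the arms did not already offer.

## 4 Performance Evaluation

We ran no experiments. We instead answer two questions analytically.

**Can minimizing total regret be unstable?** Take no key terms and adopt Assumption 1. Client 1 has arms $e_1,e_2$. Another $T^2$ clients have arms $\pm T^{-3/2}e_1$. If client 1 always pulls $e_1$ and the others follow the sign of its running mean, the total regret is $O(T)$ for every $\theta$.

Now take any policy, and let $n$ be client 1's expected number of pulls of $e_1$ under $\theta_0=e_2/2$. Apply Lemma 2 below with $u=e_1/(2\sqrt{n+1})$ and sum over the other clients. The total regret is at least $T^{3/2}/(4\sqrt{n+1})$ at one of $\theta_0\pm u$. Thus every policy within a constant factor of the minimax total regret has $n=\Omega(T)$. Client 1 then suffers linear regret, although it could guarantee $O(\sqrt T)$ alone.

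**Does FedConCore adapt to groups of similar clients?** Suppose that key terms are shared, $C$ and $\beta$ are constant, and $m\le T$ of the clients have arms in a common subspace of dimension $d'$. By (2), their average regret is $\widetilde O(\sqrt{d'T/m})$, whatever the other clients' arms are. The bound for FedConPE averages $\widetilde O(\sqrt{dT/M})$ per client. For $m=M/2$ and constant $d'$, our bound is smaller by a factor of $\sqrt d$, up to logarithms.

## 5 Conclusion

Heterogeneous clients can always be coordinated so that no group gains more than a logarithmic factor by leaving, and this is optimal in general. For worst-case regret in linear bandits, conversations make such coordination tractable. Without them it is intractable under a standard complexity assumption. Our notion of stability concerns the decision to join, and it assumes truthful reports. Planning without revealing arm sets, and preventing misreports, remain open.

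## References

- R. Aharoni and T. Fleiner. On a lemma of Scarf. *J. Combin. Theory B*, 2003.
- S. Amani, T. Lattimore, A. György and L. Yang. Distributed contextual linear bandits with minimax optimal communication cost. *ICML*, 2023.
- J.-P. Aubin. Cooperative fuzzy games. *Math. Oper. Res.*, 1981.
- J. Baek and V. Farias. Fair exploration via axiomatic bargaining. *NeurIPS*, 2021.
- R. Camilleri, J. Katz-Samuels and K. Jamieson. High-dimensional experimental design and kernel bandits. *ICML*, 2021.
- B. R. Chaudhury et al. Fairness in federated learning via core-stability. *NeurIPS*, 2022.
- K. Christakopoulou, F. Radlinski and K. Hofmann. Towards conversational recommender systems. *KDD*, 2016.
- X. Dai et al. A multi-agent conversational bandit approach to online evaluation and selection of user-aligned LLM responses. *AAAI*, 2026.
- K. Donahue and J. Kleinberg. Model-sharing games. *AAAI*, 2021.
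- L. Fan, R. Zhou, C. Tian and C. Shen. Federated linear bandits with finite adversarial actions. *NeurIPS*, 2023.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- R. Huang, W. Wu, J. Yang and C. Shen. Federated linear contextual bandits. *NeurIPS*, 2021.
- K. Jain and M. Mahdian. Cost sharing. In *Algorithmic Game Theory*. Cambridge, 2007.
- Z. Jiang, K. Munagala and K. Wang. Approximately stable committee selection. *STOC*, 2020.
- S. Kintali et al. Reducibility among fractional stability problems. *SIAM J. Comput.*, 2013.
- K.-I. Ko. On self-reducibility and weak P-selectivity. *J. Comput. Syst. Sci.*, 1983.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge, 2020.
- Z. Li, M. Liu and J. C. S. Lui. FedConPE: Efficient federated conversational bandits with heterogeneous clients. *IJCAI*, 2024.
- T. Nguyen and R. Vohra. Near-feasible stable matchings with couples. *Amer. Econ. Rev.*, 2018.
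- Pavamana K J and C. Singh. Pay to learn, share to earn. arXiv:2610.06062, 2026.
- M. Raghavan, A. Slivkins, J. W. Vaughan and Z. S. Wu. The externalities of exploration and how data diversity helps exploitation. *COLT*, 2018.
- H. Scarf. The core of an $N$ person game. *Econometrica*, 1967.
- A. Slivkins. Introduction to multi-armed bandits. *Found. Trends Mach. Learn.*, 2019.
- J. Song et al. On the existence and complexity of core-stable data exchanges. 2025.
- L. Xu, G. Ma, P. Weng and Z. Xia. Exact regret frontiers and externality scheduling in centralized serial-dictatorship bandits. arXiv:2609.19963, 2026.
- X. Zhang, H. Xie, H. Li and J. C. S. Lui. Conversational contextual bandit. *WWW*, 2020.
- Y. Zou, Q. Zeng and J. Zuo. Conversational generalized linear bandits with hybrid feedback. arXiv:2610.35262, 2026.

## A Summary of Notations

| Symbol | Meaning |
|---|---|
| $R_i(\pi,\theta)$, $L_i(\pi)$ | Regret and loss of client $i$ |
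| $\mathcal X_i$, $\rho_i$ | Arm differences and their largest length |
| $p$, $P$ | One plan and the accumulated plan |
| $z_i(p)$, $V(p)$ | Contribution of client $i$ and information matrix |
| $g_i$ | Precision promised to client $i$ |
| $B$, $\lambda$, $\beta$ | Contribution bound, regularizer and conversation rate |

## B Preliminaries

**Lemma 1** ([Scarf, 1967; Aharoni and Fleiner, 2003]). *Take a finite hypergraph, with parallel edges allowed, in which each vertex linearly orders its incident edges. There are weights $x_e\ge0$ with $\sum_{e\ni i}x_e\le1$ for every vertex $i$, and with the following property. Every edge $f$ contains a vertex $i$ at which the incident edges ranked at least as high as $f$ have total weight 1.*

We also use successive elimination [Slivkins, 2019, Section 1.3]. Take at most seven options with means in $[-1,1]$ and Gaussian noise of variance at most 1. Over $n\le T$ pulls, its expected regret is $O(\sqrt{T\log T})$. With probability $1-O(T^{-2})$, it never eliminates an optimal option, and so pulls each optimal option at least $\lfloor n/7\rfloor$ times.

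**Lemma 2 (Two-point bound).** *Let the noise be $\mathcal N(0,1)$. Let $G$ be the expectation under $\theta_0$ of $\sum vv^\top$, summed over all pulls and questions of a policy $\pi$. Suppose $u^\top Gu\le1/4$. Suppose also that, for each arm of client $i$, its gaps under $\theta_0+u$ and $\theta_0-u$ sum to at least $\gamma$. Then*
$$R_i(\pi,\theta_0+u)+R_i(\pi,\theta_0-u)\ge\gamma T/2 .$$

*Proof.* By the chain rule, the KL divergence of the history under $\theta_0$ from that under $\theta_0\pm u$ is $u^\top Gu/2\le1/8$. By Pinsker's inequality and the triangle inequality, the histories under $\theta_0+u$ and $\theta_0-u$ are within total variation distance $1/2$. Their laws thus share mass at least $1/2$. On every history the two regrets are nonnegative and sum to at least $\gamma T$. ∎

## C Proof of Theorem 1 (Stability Upper Bound)

**A finite hypergraph.** Let $m_i$ be the smallest loss that client $i$ can have in a single round without data. The minimum over mixed arms is attained by continuity. If $m_i=0$, the client repeats that mixed arm and asks nothing. Its loss is zero, so it belongs to no blocking coalition, and we set it aside.

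Every remaining client has loss in $[m_i,(2+\kappa_i)T]$ under every policy of every coalition. Round all losses up to integer powers of $1.1$. Only finitely many pairs of a coalition and a rounded loss vector occur. For each such pair create an edge $e$, with rounded losses $\ell_i(e)$ and a representative policy $\pi_e$. Client $i$ ranks edges with smaller $\ell_i(e)$ higher, breaking ties arbitrarily.

Take the weights of Lemma 1. Each client has a singleton edge, so $\sum_{e\ni i}x_e=1$ for all $i$.

**Rounding.** Put $\mu=\ln(4M)$, and independently select $\mathrm{Poisson}(\mu x_e)$ copies of each edge. The number $n_i$ of copies containing $i$ is $\mathrm{Poisson}(\mu)$. We have $\Pr[n_i=0]=1/(4M)$, and the Chernoff bound gives $\Pr[n_i\ge \mathrm e\mu]\le1/(4M)$. Hence some selection has $1\le n_i\le F:=\lfloor \mathrm e\mu\rfloor$ for all $i$. Fix such a selection.

**The policy $\pi$.** Divide time into frames of $F$ rounds. In frame $s$, each selected copy of $e$ executes round $s$ of $\pi_e$, using only the feedback collected for that copy. Client $i$ gives one round of the frame to each of its $n_i$ copies. In its spare rounds it repeats the arm prescribed by its first copy, asks nothing and discards the reward.

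Each copy has the law of an initial segment of a run of $\pi_e$. Per-round losses are nonnegative, so
$$L_i(\pi)\le F\max\{\ell_i(e):e\ni i,\ x_e>0\}.$$

**Stability.** Let $\pi'$ be a policy of a coalition $S$, and let $f$ be its edge. Lemma 1 gives $i\in S$ such that every $e\ni i$ with $x_e>0$ has $\ell_i(e)\le\ell_i(f)\le1.1L_i(\pi')$. Therefore
$$L_i(\pi)\le1.1\,\mathrm e\ln(4M)L_i(\pi')\le3\ln(4M)L_i(\pi').\qquad∎$$

## D Proof of Theorem 2 (Stability Lower Bound)

**The instance.** Identify each client $i\in[M]$ with its binary expansion, a nonzero vector of $\mathbb F_2^q$. For nonzero $v\in\mathbb F_2^q$, let $S_v=\{i:i\cdot v=1\}$. Put
$$\Delta=\frac1{4MT},\qquad\kappa=\frac{\Delta T}{2q}.$$

The parameter lies in $\{\pm M^{-1/2}\}^M$. The loss may be either the worst case over this set or the average under the uniform prior. Client $i$ has arms $\pm\frac12\Delta\sqrt M\,e_i$ with $\mathcal N(0,1)$ noise, so its gap is $\Delta$.

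Every client may ask about each key term $k_v=\sum_{i\in S_v}3^{-i}e_i$ at price $\kappa$. The answer is noiseless, so it reveals $\theta_i$ for all $i\in S_v$.

**The federation pays for about $q$ questions.** Fix a policy with losses $L_i$, and draw $\theta$ uniformly. Let $U_i$ be the event that no $k_v$ with $i\in S_v$ is ever asked.

Fix the other coordinates and couple the runs for the two signs of $\theta_i$. They can separate only through such a question, or through client $i$'s reward. The latter happens with probability at most $\Delta$ per round. If the runs never separate, client $i$'s two regrets sum to $\Delta T$. Its average regret is therefore at least
$$\frac{\Delta T}2\big(\Pr[U_i]-\Delta T\big)=\kappa q\Big(\Pr[U_i]-\frac1{4M}\Big).$$

Fewer than $q$ vectors of $\mathbb F_2^q$ always have a common nonzero orthogonal vector. Hence at least $q$ questions are asked outside the event $U=\bigcup_iU_i$, and
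$$\sum_iL_i\ge\kappa q\,(1-\Pr[U])+\kappa q\,(\Pr[U]-1/4)=\tfrac34\kappa q .$$

**A coalition needs only one.** Each client lies in more than half of the sets $S_v$. So some $v$ has $\sum_{i\in S_v}L_i\ge3\kappa q/8$. Let $S=\{i\in S_v:L_i\ge\kappa/M\}$. Since $q\ge8$, we have $\sum_{i\in S}L_i\ge\kappa q/4$.

In round 1, the coalition $S$ picks one member with probability proportional to $L_i$, and this member asks about $k_v$. From round 2 on, all members play optimally. Member $i$ then has loss at most $4L_i/q+\Delta$. Finally,
$$\Delta=2\kappa q/T\le\kappa/(qM)\le L_i/q .$$
Every member's loss is thus at most $5L_i/q$, and $L_i>0$. ∎

## E Proof of Theorem 3 (Efficient Stability)

For $W\succ0$, the relation $W\succeq g\,xx^\top$ is equivalent to $\|x\|_{W^{-1}}^2\le1/g$. We use this throughout.

**Lemma 3 (Planning).** *The server accepts at most $2MB$ plans and runs in polynomial time. When it stops:*

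*(a) $z_i(P)\le B$ and $(2+B)I+V(P)\succeq g_ixx^\top$ for all $i$ and all $x\in\mathcal X_i$.*

*(b) If a plan $p$ has $z_i(p)=1$ on a coalition $S$ and $z_i(p)=0$ elsewhere, then $I+V(p)\not\succeq g_ixx^\top$ for some $i\in S$ and some $x\in\mathcal X_i$.*

*Proof.* Initially $I\succeq g_ixx^\top$. Adding the constraints of the first $J$ accepted plans gives, for the current $P$ and $g_i$,
$$(1+z_i(P)+J\varepsilon)I+V(P)\succeq g_ixx^\top.\tag{3}$$
Since $1+z\ge2^z$ on $[0,1]$, we also have $g_i\rho_i^2\ge2^{z_i(P)}$.

Let $J\le1/\varepsilon$ and $Y=\max_iz_i(P)$. Comparing largest eigenvalues in (3) gives
$$2^Y\le\max_ig_i\rho_i^2\le2+2MTY .$$
If $Y>B\ge4$, then $2^{Y/2}>4MT$ and $2^{Y/2}\ge Y$, which contradicts this inequality. So $Y\le B$. Each accepted plan adds at least $1/2$ to $\sum_iz_i(P)$, so $J\le2MB$. Thus $J$ never reaches $1/\varepsilon$, and (a) follows from (3).

When the server stops, the optimum of (1) is below $3/4$. A plan as in (b) has value $|S|\ge1$, so it is infeasible. Its constraints outside $S$ hold trivially, so one inside $S$ fails. This proves (b).

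Finally, (1) is a bounded semidefinite program of polynomial size. Every plan with $z_i(p)\le\varepsilon/(2+2MTB)$ for all $i$ is feasible. The feasible set therefore contains a known ball of inverse-polynomial radius. The ellipsoid method finds the required plan, to a fixed polynomial precision, in polynomial time [Grötschel et al., 1988]. ∎

By (a), the probabilities in Algorithm 1 sum to at most $\beta$. From now on, $g_i$ denotes its final value.

**Lemma 4 (Regret of one client).** $L_i(\mathrm{FedConCore})\le\rho_i+20T\sqrt{\lambda B/(\beta g_i)}$.

*Proof.* Fix $\theta$ and an update time $t$. The expected Gram matrix of the questions asked so far is $W_t-\lambda I$. Since $\lambda\ge1$ and $B\ge2$,
$$W_t\succeq\frac{\beta t}{2BT}\big((2+B)I+V(P)\big).$$
By Lemma 3(a), every $x\in\mathcal X_i$ has $\|x\|_{W_t^{-1}}\le\sigma:=\sqrt{2BT/(\beta tg_i)}$.

The bias of $\langle x,\widehat\theta\rangle$ is $-\lambda x^\top W_t^{-1}\theta$, whose absolute value is at most $\sqrt\lambda\,\sigma$.

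The variable $\langle x,\widehat\theta\rangle$ is a sum of independent terms $cy$, one for each client and round. Here $c=x^\top W_t^{-1}k$, and we put $k=0$ when nothing is asked. Let $s=\sqrt\lambda/\sigma$, so that $|sc|\le1$. Using $\mathrm e^w\le1+w+w^2$ for $w\le3/2$,
$$\mathbb E[\mathrm e^{scy}\mid k]=\mathrm e^{sc\langle k,\theta\rangle+s^2c^2/2}\le1+sc\langle k,\theta\rangle+3s^2c^2 .$$

The values $\mathbb Ec^2$ sum to at most $\sigma^2$. Hence $\mathbb E\exp\big(s\langle x,\widehat\theta-\mathbb E\widehat\theta\rangle\big)\le\mathrm e^{3\lambda}$. Since $\ln|\mathcal X_i|\le\lambda$,
$$\mathbb E\max_{x\in\mathcal X_i}\langle x,\widehat\theta-\theta\rangle\le\frac{4\lambda}s+\sqrt\lambda\,\sigma=5\sqrt\lambda\,\sigma .$$
This bounds the expected gap of the greedy arm.

Round 1 costs at most $\rho_i$. Each round $n\ge2$ uses an estimate from a time $t\ge n/2$. Summing with $\sum_{n\le T}n^{-1/2}\le2\sqrt T$ proves the claim. ∎

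**Lemma 5 (Limits of a coalition).** *For every policy $\pi'$ of a coalition $S$, some $i\in S$ satisfies*
$$L_i(\pi')\ge\max\Big\{\frac{\rho_i}2,\ \frac{CT}{8\sqrt{2g_i}}\Big\}.$$

*Proof.* By Assumption 2 and Jensen's inequality, each $a\in\mathcal A_j$ admits a distribution on $\mathcal K_j$ with
$$aa^\top\preceq C^{-2}\,\mathbb E\,kk^\top.\tag{4}$$
Let $G$ be the matrix of Lemma 2 for $\pi'$ at $\theta_0=0$. Each member makes one pull and asks at most one question per round. Hence $G\preceq2C^{-2}V(p)$ for a plan $p$ as in Lemma 3(b).

Put $W=I+G$. That lemma gives $i\in S$ and $x\in\mathcal X_i$ with $\|x\|_{W^{-1}}^2>C^2/(2g_i)$.

Let $u=W^{-1}x/(2\|x\|_{W^{-1}})$. Then $\|u\|^2+u^\top Gu=1/4$. The gaps of any arm of client $i$ under $u$ and $-u$ sum to at least $\langle x,u\rangle=\|x\|_{W^{-1}}/2$. Lemma 2 gives $L_i(\pi')\ge T\|x\|_{W^{-1}}/8$, which is the second bound.

For the first bound, take $x\in\mathcal X_i$ of length $\rho_i$. The first pull does not depend on $\theta$, and its gaps under $\pm x/\rho_i$ sum to at least $\rho_i$. ∎

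*Proof of Theorem 3.* Apply Lemma 4 to the client given by Lemma 5. This proves stability, since $160\sqrt2<227$. Each of the $O(\log 2T)$ updates sends $2d$ scalars per client.

For (2), order the members of $S$ by increasing $g_i$, and consider the first $m$ of them. By the Kiefer–Wolfowitz theorem [Lattimore and Szepesvári, 2020, Theorem 21.1], some distribution on their arms has second-moment matrix $\Gamma\succeq aa^\top/d_S$ for each of their arms $a$. Then $\Gamma\succeq xx^\top/(4d_S)$ for each of their differences $x$.

Because key terms are shared, (4) gives a plan with contribution 1 from each of these $m$ clients and $V(p)\succeq C^2mT\,\Gamma$. By Lemma 3(b), the $m$-th client has $g_i>C^2mT/(4d_S)$. Insert this in Lemma 4 and sum over $m$. ∎

## F Proof of Theorem 4 (Hardness without Conversations)

We build two groups of clients, one for each of two formulas. A group needs outside help only if its formula is satisfiable. If both groups need help, stability forces at least one of them to give it. If a group needs none, stability keeps it from giving much.

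**The instance.** Let $N$ be a large power of 4. Let $\varphi^1,\varphi^2$ be 3-CNF formulas, each padded to $N$ variables and $N$ clauses. Put
$$T=N^{144},\qquad D=N^{36},\qquad\eta=N^{-54},\qquad b=N^{-41}.$$
The stability factor in the theorem is then $N$. In this appendix, $\widetilde O$ hides factors of $\log N$.

The clients are triples $i=(r,c,j)$, with group $r\in\{1,2\}$, clause $c\in[N]$ and index $j\in[D]$. The following vectors form an orthonormal basis:

- variable vectors $v^r_1,\dots,v^r_N$ and item vectors $e^r_1,\dots,e^r_D$;
- a switch $t^r$ for each group and a switch $s_i$ for each client;
- masks $w^r_{c,j}$ for $1\le c<N$ and $j\in[D]$.

Set $w^r_{0,j}=e^{3-r}_j$ and $w^r_{N,j}=0$. The *help vector* of $i=(r,c,j)$ is $h_i=b\,(w^r_{c-1,j}-w^r_{c,j})$. Thus
$$\sum_{c=1}^Nh_{(r,c,j)}=b\,e_j^{3-r}.\tag{5}$$

Client $i$ has four *base options*: $s_i/2$, $-s_i/2$, $t^r/2$ and $h_i$. It also has one *literal option* for each literal of clause $c$ of $\varphi^r$. This option is $v^r_l/2$ for the variable $l$ and $-v^r_l/2$ for its negation.

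Its arms are the literal options and all vectors $o\pm\eta e^r_{j'}$, where $o$ is a base option and $j'\in[D]$. All arms lie in the unit ball, and $M,K,d\le T$.

**Lemma 6 (Three deviations).** *Each coalition below has a question-free policy under which every member has the stated loss.*

*(a) A single client: at most $3N^{90}$.*

*(b) If $\varphi^r$ is unsatisfiable, any coalition made of $D/2$ clients $(r,c,\cdot)$ for each $c$: $\widetilde O(N^{81})$.*

*(c) All clients: $\widetilde O(N^{88})$.*

*Proof.* All three policies end with the same routine. Suppose a client of group $r$ has estimates of the numbers $\langle e^r_j,\theta\rangle$, with largest error $Z$. It picks the vector $e\in\{\pm e^r_j:j\in[D]\}$ of largest estimated value. It then runs successive elimination on its literal options and the four arms $o+\eta e$. The best of these is within $2\eta Z$ of its best arm. The routine therefore has regret at most
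$$\widetilde O(N^{72})+2N^{90}\,\mathbb EZ.\tag{6}$$

(a) Use the estimate zero, for which $Z\le1$.

(b) The $D/2$ clients of each clause divide the $D$ items, two each. For the first $N^{126}$ rounds, each runs successive elimination on its at most seven options. One pull of an option takes four rounds:

- a literal option is repeated four times;
- a base option $o$ is played as $o+\eta e$ and $o-\eta e$ for both of the client's items $e$.

Elimination sees only the average of the four rewards. This stage has regret at most $\widetilde O(N^{72})+\eta N^{126}=\widetilde O(N^{72})$.

Each pair $o\pm\eta e$ also yields a difference with law $\mathcal N(2\eta\langle e,\theta\rangle,2)$. Its noise is independent of the averages, and hence of the options chosen.

Declare variable $l$ true if $\langle v^r_l,\theta\rangle>0$. This assignment falsifies some clause. For that clause's clients, every literal option has mean at most zero, while one of $\pm s_i/2$ has mean at least zero. So each of them has an optimal option that is a base option.

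With probability $1-O(DT^{-2})$, every item therefore receives $\Omega(N^{126})$ differences. Average them, divide by $2\eta$ and clip to $[-1,1]$. Since $\eta^2N^{126}=N^{18}$, we get $\mathbb EZ=\widetilde O(N^{-9})$. Now apply (6).

(c) Each client first pulls $h_i+\eta e^r_1$ and $h_i-\eta e^r_1$, each $N^{87}$ times. This costs at most $4N^{87}$. By (5), every item gets an unbiased Gaussian estimate of variance $N/(2N^{87}b^2)=N^{-4}/2$. Hence $\mathbb EZ=\widetilde O(N^{-2})$, and (6) applies. ∎

Let $\pi$ be the policy of the assumed algorithm on this instance. Let $x\in\{\pm1\}^N$ satisfy $\varphi^r$, and let $i$ be a client of group $r$. Define
$$\theta_{x,i}=\frac1{2\sqrt N}\sum_lx_lv^r_l+\frac{s_i}2+\frac{t^{3-r}}2,\qquad u_{c,j}=\frac1{4\sqrt N}\sum_{c'=0}^{c-1}w^{3-r}_{c',j}.$$
These vectors are orthogonal, and $\|\theta_{x,i}\pm u_{c,j}\|^2\le3/4+1/16<1$. Put $H=N^{89.5}/8$ and
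$$\operatorname{score}(x)=\min_{i\text{ in group }r}\ \max_{c,j,\pm}\ R_i(\pi,\theta_{x,i}\pm u_{c,j}).$$

**Lemma 7 (Scores).** *(a) If $x^1$ satisfies $\varphi^1$ and $x^2$ satisfies $\varphi^2$, then one of them has score at most $H/2$.*

*(b) If $x$ satisfies $\varphi^r$ and $\varphi^{3-r}$ is unsatisfiable, then $\operatorname{score}(x)\ge H$.*

*Proof.* (a) The coalition of Lemma 6(c) does not $N$-block $\pi$. So some client has worst-case regret $\widetilde O(N^{89})\le H/2$.

(b) No coalition of Lemma 6(b) in group $3-r$ can $N$-block $\pi$. Hence there is a clause $c$ such that more than $D/2$ of the clients $(3-r,c,j)$ have loss $\widetilde O(N^{82})$. Otherwise we could pick $D/2$ clients of larger loss for every clause, and they would block. Call these indices $j$ *good*.

Fix a client $i$ of group $r$. We count expected plays, meaning pulls and questions, under $\theta_{x,i}$.

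For a client of group $3-r$, the arms built on its help vector have gap $1/4$. So for good $j$, client $(3-r,c,j)$ plays them $n'_j\le\widetilde O(N^{82})+\sqrt T$ times. This gives $b^2n'_j=\widetilde O(1)$.

Every client of group $r$ other than $i$ has a true literal of mean $1/(4\sqrt N)$, while its non-literal arms have mean zero. By Lemma 6(a), its loss is at most $3N^{91}$. It therefore plays non-literal arms at most $12N^{91.5}+\sqrt T$ times.

Let $n_j$ count the plays in group $r$ of arms of the form $o\pm\eta e^r_j$. The group has $N^{37}$ clients, and client $i$ makes at most $T+\sqrt T$ plays. So $\sum_jn_j\le2T$. Some good $j$ then has $n_j\le4T/D$, that is, $\eta^2n_j\le4$.

The vector $u=u_{c,j}$ is orthogonal to every arm not counted in $n_j$ or $n'_j$. In particular, it is orthogonal to $h_{(3-r,c',j)}$ for $c'\ne c$. Hence the matrix $G$ of Lemma 2 at $\theta_{x,i}$ satisfies
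$$u^\top Gu=\frac{\eta^2n_j+b^2n'_j}{16N}\le\frac14 .$$

Under $\theta_{x,i}\pm u$, the arm $s_i/2\pm\eta e^r_j$ has mean $1/4+\eta/(4\sqrt N)$. Every arm of client $i$ has mean at most $1/4$ under $\theta_{x,i}$. So the two gaps of each arm sum to at least $\eta/(2\sqrt N)$. By Lemma 2, one of the two regrets is at least $\eta T/(8\sqrt N)=H$. ∎

*Proof of Theorem 4.* Fix one satisfying assignment for each satisfiable formula of size $N$. Say that a satisfiable $\varphi$ *vouches for* $\psi$ if $\varphi$'s assignment has score at most $H/2$ in at least one of the instances $(\varphi,\psi)$ and $(\psi,\varphi)$.

By Lemma 7(a), among any two satisfiable formulas, equal or not, one vouches for the other. In every nonempty set of satisfiable formulas, some member therefore vouches for at least half of the set. There are at most $(2N)^{3N}$ formulas. Repeated halving gives a list of $O(N\log N)$ satisfiable formulas that together vouch for all satisfiable ones. Take this list and its assignments as advice.

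On input $\psi$, estimate both scores of each listed assignment to within $H/8$. Each score involves polynomially many explicit parameters, and regrets lie in $[0,2T]$. Polynomially many simulations of the algorithm therefore suffice, with total error probability below $1/3$. Accept if some estimate is below $3H/4$.

A satisfiable $\psi$ is accepted because a listed formula vouches for it. An unsatisfiable $\psi$ is rejected by Lemma 7(b). Hence 3-SAT lies in $\mathsf{BPP/poly}=\mathsf{P/poly}$. ∎

## G Related Work

**Conversational and federated bandits.** Zhang et al. [2020] introduced key-term feedback. Later work covers several clients [Li et al., 2024; Dai et al., 2026] and mixed feedback types [Zou et al., 2026]. Federated linear bandits without conversations are studied by Huang et al. [2021], Amani et al. [2023] and Fan et al. [2023]. These papers bound regret, summed over clients, and communication. They do not compare a client with what a coalition could achieve alone.

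**Sharing the cost of exploration.** Raghavan et al. [2018] show that one group's presence can raise another's regret. Baek and Farias [2021] divide asymptotic regret by Nash bargaining, and Xu et al. [2026] find regret frontiers in matching markets. Pavamana and Singh [2026] use payments to encourage sharing. Coalitional stability has been studied for non-sequential learning and data exchange [Donahue and Kleinberg, 2021; Chaudhury et al., 2022; Song et al., 2025]. Our results concern finite horizons and arbitrary adaptive deviations, with no payments.

**Techniques.** Rounding a fractional stable solution, as in Theorem 1, follows the approach of Nguyen and Vohra [2018] and Jiang et al. [2020]. Theorem 2 adapts the known link between approximate cores and integrality gaps [Jain and Mahdian, 2007], using the standard set-cover example over $\mathbb F_2^q$. The plans in (1) are fuzzy coalitions in the sense of Aubin [1981]. Our estimator is a regularized inverse-propensity estimator of the kind used by Camilleri et al. [2021]. The last step of Theorem 4 adapts the tournament argument of Ko [1983].
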